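# A SHORT CONVERGENCE PROOF FOR THE DUALITY BASED PENALTY METHOD IN BILEVEL HYPERPARAMETER OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

LDP-PGM is a single-loop projected gradient method for bilevel hyperparameter optimization with nonsmooth regularizers. Its main convergence theorem gives a stationarity rate $\mathcal O(K^{p-1/2})$ and, when the penalized objective values are bounded, a feasibility rate $\mathcal O(K^{-p})$. We prove both rates for the full range of step sizes, using only the descent lemma, the characterization of a projection and the Fenchel–Young inequality. One descent estimate replaces the original block-by-block analysis. The original proof also treats the penalty as nonnegative, which is false. We use an inequality in the opposite direction: at an almost stationary point, dual infeasibility forces the penalty to be negative.

## 1 INTRODUCTION

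Hyperparameter optimization selects the weights of a regularized learning model by their performance on validation data. With a validation loss $L$, a training loss $l(x)=\varphi(Ax-b)$ and regularizers $R=(R_1,\dots,R_M)$, it is the bilevel problem

$$\min_{x\in\mathbb R^n,\ \lambda\in\mathbb R^M_+}L(x)\quad\text{s.t.}\quad x\in\arg\min_y\{l(y)+\langle\lambda,R(y)\rangle\}.\tag{1}$$

The method LDP-PGM of [1] expresses lower-level (LL) optimality through a duality gap and a linear dual constraint. It penalizes both and takes one projected gradient step per penalty parameter. Our subject is the main non-asymptotic result of that paper, [1, Theorem 3.5]. We do not treat its separate asymptotic result on an ADMM variant.

### 1.1 RELATED WORK

**Duality Based Reformulations.** The Fenchel reformulation of (1) is due to Chen, Xu, Jiang and So [2]. The penalty, the algorithm and the rates studied here come from [1], which contains the only earlier argument for these rates that we know of.

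**Single-Loop Penalty Methods.** Like [1], we follow the analyses in [3; 4] in using the penalized objective divided by the penalty parameter as a potential. The closest result is [4, Theorem 4.5], which obtains the same exponents for a nonnegative gap function on compact sets. Pairing a descent estimate with a residual estimate is standard; see [5].

**Error Bounds.** To allow unbounded iterates, we use the fact that a matrix has finitely many submatrices. This device is familiar from Hoffman's bound [6]. Error bounds for losses $\varphi(Ax-b)$ with a fixed regularizer are developed in [7]. We invoke neither result.

### 1.2 CONTRIBUTIONS

- We derive the stationarity rate, with an explicit constant, from one Lipschitz estimate in the full variable. This replaces the four block estimates of [1, Lemma D.2] and the blockwise optimality conditions that follow them.
- We derive the feasibility rate from one inequality that does not involve the algorithm (Lemma 3.5). The corresponding step in [1] is briefer, but it rests on a false inequality.
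- We show by example that this step cannot be repaired with only the upper bound on the objective values that [1] uses.

## 2 THE PENALIZED PROBLEM

Let $A\in\mathbb R^{m\times n}$. The theorem concerns the two families of regularizers in [1, Section 3.1]. Each comes with a cone $\mathcal K^d$ of dual variables $(\rho,\lambda,s)$.

**Group norms:** $x=(x^{(1)},\dots,x^{(M)})$, and $R_i(x)$ is a norm of the block $x^{(i)}$. The cone $\mathcal K^d$ is given by $\|\rho^{(i)}\|_*\le\lambda_i$ for all $i$ and $s=0$, where $\|\cdot\|_*$ is the dual norm.

**Squared norm:** there is one block, and $R_1(x)=\frac12\|x\|^2$. The cone $\mathcal K^d$ is given by $\|\rho\|^2\le2\lambda s$ and $\lambda,s\ge0$.

In both cases, for every $y\in\mathbb R^n$ and $\lambda\ge0$,

$$\min_{\rho,s}\{s-\langle\rho,y\rangle:(\rho,\lambda,s)\in\mathcal K^d\}=-\langle\lambda,R(y)\rangle.\tag{2}$$

The first case is norm duality. In the second, $\langle\rho,y\rangle\le\sqrt{2\lambda s}\,\|y\|\le s+\frac\lambda2\|y\|^2$, with equality at $\rho=\lambda y$, $s=\frac\lambda2\|y\|^2$.

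Let $\varphi^*$ be the conjugate of $\varphi$ and let $D=\operatorname{dom}\varphi^*$. The variable $z=(x,r,\rho,\lambda,s,\xi)$ ranges over

$$\mathcal K=\{(x,r):R(x)\le r\}\times\mathcal K^d\times D.$$

Define the gap $P$ (called $p$ in [1]), the dual residual $w$ and the penalty $G$ by

$$P(z)=l(x)+\langle\lambda,r\rangle+\varphi^*(\xi)+\langle b,\xi\rangle+s,\qquad w=A^\top\xi+\rho,\qquad G(z)=P(z)+\tfrac12\|w\|^2.$$

The penalized objective is $F_k(z)=L(x)+\beta_kG(z)$. On $\mathcal K$, the Fenchel–Young inequality and (2) give

$$P(z)\ge\inf\varphi-\varphi(-b)\qquad\text{and}\qquad P(z)\ge\langle x,w\rangle.\tag{3}$$

Thus $P\ge0$ when $w=0$. When $w\neq0$, both $P$ and $G$ can be negative.

## 3 THE PROJECTION-BASED ALGORITHM AND ITS CONVERGENCE

A function is $\alpha$-smooth if its gradient is $\alpha$-Lipschitz. A box is a product of intervals, which may be unbounded.

**Assumption 3.1.** $L$ is $\alpha_L$-smooth and $\inf L>-\infty$.

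**Assumption 3.2.** The loss $\varphi:\mathbb R^m\to\mathbb R$ is convex, nonconstant, bounded below and $\alpha_p$-smooth. The set $D$ is a box, and $\varphi^*$ is $\alpha_d$-smooth on $D$.

*Remark* 3.3. The wording of [1, Assumption 3.2] lists only convexity and smoothness, but the other properties hold under both readings used in that paper. In [1, Remark 3.4], the assumption is taken to include strong convexity of $\varphi$; then $\varphi$ is bounded below and $D=\mathbb R^m$. In [1, Table 1], $\varphi$ is a sum of nonnegative scalar losses (least squares, Huber or smoothed hinge), so $D$ is again a box. Section 4 shows that the lower bound on $\varphi$ cannot be dropped. Note that $D$ is closed, since $\varphi^*$ is lower semicontinuous and bounded on bounded subsets of $D$.

Starting from any $z^0\in\mathcal K$, LDP-PGM [1, Algorithm 1 and (14)] iterates

$$z^{k+1}=\operatorname{proj}_{\mathcal K}\Big(z^k-\frac{e_k}{\beta_k}\nabla F_k(z^k)\Big).\tag{4}$$

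In [1], $\xi$ is not projected, so that iteration is defined only while $\xi^k\in D$. Every such run is also a run of (4). Progress is measured by

$$\phi^k_{res}(z)=\operatorname{dist}\big(0,\nabla F_k(z)+\mathcal N_{\mathcal K}(z)\big),\qquad\phi_{fea}(z)=\max\{P(z),\|w\|^2\},$$

where $\mathcal N_{\mathcal K}$ is the normal cone.

**Theorem 3.4** ([1, Theorem 3.5]). *Let Assumptions 3.1 and 3.2 hold. Let $\beta_k=\underline\beta(1+k)^p$ with $\underline\beta>0$ and $0<p<\frac12$, and let $0<\underline e\le e_k\le1/L_c$, where*

$$L_c=\max\{\alpha_L/\underline\beta+\|A\|^2\alpha_p,\ \alpha_d+\|A\|^2,\ 1\}.$$

*Put $\Gamma=(L(x^0)-\inf L)/\underline\beta+G(z^0)-\inf_{\mathcal K}G$, which is finite by (3). Then*

$$\min_{0\le k\le K}\phi^k_{res}(z^{k+1})\le5\sqrt\Gamma\;\frac{(L_c+1/\underline e)\,\underline\beta}{(K+1)^{1/2-p}}.\tag{5}$$

*If the sequence $\{F_k(z^k)\}$ is bounded, then also*

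$$0\le\min_{0\le k\le K}\phi_{fea}(z^k)=\mathcal O(K^{-p}).\tag{6}$$

Neither convexity of $L$ nor boundedness of the iterates is assumed.

The obstacle to (6) is that $G=P+\frac12\|w\|^2$ could be small because its two terms cancel. The following lemma excludes this at almost stationary points.

**Lemma 3.5.** *Under Assumption 3.2, for each $c\in\mathbb R$ there is a constant $C$ with the following property. If $z\in\mathcal K$, $G(z)\le c$, $d\in\nabla G(z)+\mathcal N_{\mathcal K}(z)$ and $\|d\|\le\frac12$, then*

$$G(z)+\tfrac12\|w\|^2\le C\|d\|.$$

Appendix A proves the lemma and the theorem.

## 4 EXAMPLES

These examples are not used in the proof. In both, $m=n=1$, $A=1$, $L=0$ and $R(x)=|x|$. As in [1, Appendix D.1], $x^0$ solves the LL problem at $\lambda^0>0$, $r^0=|x^0|$ and $\rho^0=-l'(x^0)$.

**The penalty can be negative.** Take $\varphi(t)=t^2/2$, $b=2$, $x^0=r^0=\rho^0=\lambda^0=1$ and $\xi^0=-3/2$. Then $P(z^0)=-3/8$ and $G(z^0)=-1/4$. This contradicts the inequality $\beta_k\phi_{fea}\le2(F_k-L)$ from which [1, Appendix D.3] deduces (6).

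Moreover, Lemma A.2 below gives $G(z^k)\le-1/4$ for all $k$, so $F_k(z^k)$ is bounded above. Since $\xi^2/2+2\xi\ge-2$, we have $|x^k|\le4$. By (3), $x^kw^k\le-1/4$, so $\phi_{fea}(z^k)\ge1/256$ for all $k$. Any proof of (6) must therefore use the lower bound on $F_k(z^k)$ as well.

**The loss must be bounded below.** Take $\varphi(t)=t^2/2$ for $t\ge1$ and $\varphi(t)=t-1/2$ otherwise, so that $\varphi^*(\xi)=\xi^2/2$ on $[1,\infty)$. Let $b=-4$, $e_k=1/2$ and $(x^0,r^0,\rho^0,\lambda^0,\xi^0)=(-10,10,-1,1,5/2)$. From $k=2$ on, $\rho^k=\lambda^k=0$ and $\xi^k=2$, while $(x,r)$ moves by $(-1/4,1/4)$ at every step. Hence $\phi^k_{res}(z^{k+1})=\beta_k/\sqrt2\to\infty$.

## 5 CONCLUSION

Both rates for LDP-PGM come from averaging one descent inequality. Averaging over all iterations gives stationarity. Averaging over the second half gives an almost stationary point with a small penalty, and Lemma 3.5 shows that such a point is almost feasible.

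## REFERENCES

[1] *Lower-level duality based penalty methods for nonsmooth bilevel hyperparameter optimization.* Anonymous manuscript.

[2] H. Chen, H. Xu, R. Jiang and A. M.-C. So. Lower-level duality based reformulation and majorization minimization algorithm for hyperparameter optimization. *AISTATS*, PMLR 238:784–792, 2024.

[3] R. Liu, Z. Liu, W. Yao, S. Zeng and J. Zhang. Moreau envelope for nonconvex bi-level optimization: A single-loop and Hessian-free solution strategy. *ICML*, 2024.

[4] W. Yao, H. Yin, S. Zeng and J. Zhang. Overcoming lower-level constraints in bilevel optimization: A novel approach with regularized gap functions. arXiv:2406.01992, 2024.

[5] H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 137:91–129, 2013.

[6] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

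[7] Z. Zhou and A. M.-C. So. A unified approach to error bounds for structured convex optimization problems. arXiv:1512.03518, 2015.

[8] A. Beck. *First-Order Methods in Optimization.* SIAM, 2017.

## A PROOFS FOR SECTION 3

We use three textbook facts [8, Chapters 4–6].

- **(F1)** If $h$ is $\alpha$-smooth on a convex set, then $h(v)\le h(u)+\langle\nabla h(u),v-u\rangle+\frac\alpha2\|v-u\|^2$ on that set. If the set is the whole space, minimizing over $v$ gives $\|\nabla h(u)\|^2\le2\alpha(h(u)-\inf h)$.
- **(F2)** If $v=\operatorname{proj}_{\mathcal K}(u)$, then $u-v\in\mathcal N_{\mathcal K}(v)$.
- **(F3)** We have $\varphi(u)+\varphi^*(\xi)\ge\langle\xi,u\rangle$. Equality is equivalent to $\xi=\nabla\varphi(u)$, and also to $u\in\partial\varphi^*(\xi)=\nabla\varphi^*(\xi)+\mathcal N_D(\xi)$.

Write $\eta=\nabla\varphi(Ax-b)$ and $g=A^\top\eta$. In the order $(x,r,\rho,\lambda,s,\xi)$,

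$$\nabla G(z)=\big(g,\ \lambda,\ w,\ r,\ 1,\ \nabla\varphi^*(\xi)+b+Aw\big).\tag{7}$$

### A.1 PROOF OF LEMMA 3.5

**Lemma A.1.** *On $\{z\in\mathcal K:G(z)\le c\}$, the vectors $w,\xi,\rho,\eta$ are bounded. So are the entries $(Ax)_j$ for which $\eta_j\ne0$.*

*Proof.* The summands $l(x)$, $\varphi^*(\xi)+\langle b,\xi\rangle$, $\langle\lambda,r\rangle+s$ and $\frac12\|w\|^2$ of $G$ are bounded below, so each is bounded on this set. This bounds $w$, and it bounds $\eta$ by (F1). By (F3),

$$\varphi^*(\xi)+\langle b,\xi\rangle\ge\|\xi\|-\max_{\|v\|\le1}\varphi(v-b),$$

which bounds $\xi$ and hence $\rho=w-A^\top\xi$.

Let $u=Ax-b$ and $v=\nabla\varphi^*(\eta)$. The vector $v$ is bounded because $\nabla\varphi^*$ is Lipschitz. By (F3), $u-v\in\mathcal N_D(\eta)$ and

$$\sum_j\eta_j(u_j-v_j)=\varphi(u)-\varphi(v)\le l(x)-\inf\varphi.$$

The box $D$ contains $0$ because $\varphi$ is bounded below. Each term of the sum is therefore nonnegative, and hence bounded. If $\eta_j\neq0$ and $u_j\ne v_j$, then $\eta_j$ is one of the finitely many nonzero endpoints of the intervals forming $D$. Dividing by $\eta_j$ bounds $u_j$. $\square$

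*Proof of Lemma 3.5.* Put $\varepsilon=\|d\|$. Implied constants depend only on $c$ and the problem data. The point $z$ minimizes the linear function $\langle\nabla G(z)-d,\cdot\rangle$ over $\mathcal K$. We use this once for each factor of $\mathcal K$.

**(a) The factor $D$.** Comparing $\xi$ with $\eta\in D$ gives $\langle\nabla\varphi^*(\xi)+b+Aw,\xi-\eta\rangle\le\mathcal O(\varepsilon)$. By convexity of $\varphi^*$ and the identity $\varphi^*(\eta)=\langle\eta,Ax-b\rangle-l(x)$,

$$l(x)+\varphi^*(\xi)+\langle b,\xi\rangle+\langle A^\top\xi,w\rangle-\langle g,x+w\rangle\le\mathcal O(\varepsilon).\tag{8}$$

**(b) The factor $\mathcal K^d$.** Set

$$y=\frac{d_\rho-w}{1-d_s}=-w+\mathcal O(\varepsilon),\qquad t=\frac{r-d_\lambda}{1-d_s}.$$

Then $(\rho,\lambda,s)$ minimizes $\langle t,\lambda'\rangle+s'-\langle\rho',y\rangle$ over $(\rho',\lambda',s')\in\mathcal K^d$. By (2),

$$s-\langle\rho,y\rangle+\langle\lambda,R(y)\rangle=0,\tag{9}$$

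and $\lambda$ minimizes $\langle t-R(y),\lambda'\rangle$ over $\lambda'\ge0$. Thus $t_i=R_i(y)$ for every $i\in J:=\{i:\lambda_i>0\}$. For these $i$, it follows that $r_i$ is bounded, and hence so is $x^{(i)}$.

**(c) The factor $\{R(x)\le r\}$.** We compare $x$ with $y$. Since $x$ may be large, we move it only in the directions that matter. Let $\Pi$ be the orthogonal projector onto the span of the rows $j$ of $A$ with $\eta_j\ne0$ and the coordinate vectors of the blocks in $J$. By Lemma A.1 and (b), $x$ has a bounded inner product with each of these vectors. Only finitely many such families of vectors occur, so $\Pi x=\mathcal O(1)$. Define

$$x'=x+\Pi(y-x),\qquad r_i'=\begin{cases}R_i(y),&i\in J,\\ r_i+R_i(x')-R_i(x),&i\notin J.\end{cases}$$

The vectors $x'$ and $y$ agree on the blocks in $J$, so $R(x')\le r'$. Also $(x',r')-(x,r)=\mathcal O(1)$. For norms this follows from the triangle inequality, and for the squared norm from $\|x'\|^2-\|x\|^2=\|\Pi y\|^2-\|\Pi x\|^2$. Finally, $\Pi g=g$ gives $\langle g,x'\rangle=\langle g,y\rangle$. Comparing $(x,r)$ with $(x',r')$ therefore yields

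$$\langle g,x-y\rangle+\langle\lambda,r-R(y)\rangle\le\mathcal O(\varepsilon).\tag{10}$$

Add (8), (9) and (10), and substitute $A^\top\xi=w-\rho$:

$$P(z)+\|w\|^2\le\langle g+\rho,\,y+w\rangle+\mathcal O(\varepsilon)=\mathcal O(\varepsilon).\qquad\square$$

### A.2 PROOF OF THEOREM 3.4

Subtracting a constant from $L$, we may assume $\inf L=0$. Put $f_k=L/\beta_k+G$, $V_k=f_k(z^k)$ and $\Delta_k=z^{k+1}-z^k$.

**Lemma A.2.** *For every $k$,*

$$V_k-V_{k+1}\ge\frac{L_c}8\|\Delta_k\|^2+\Big(\frac1{\beta_k}-\frac1{\beta_{k+1}}\Big)L(x^{k+1}),\tag{11}$$

*and some $d^k\in\nabla f_k(z^{k+1})+\mathcal N_{\mathcal K}(z^{k+1})$ satisfies $\|d^k\|\le\frac74(L_c+1/\underline e)\|\Delta_k\|$.*

*Proof.* By (7), $\nabla f_k$ is the sum of two maps. One acts separately on $x$, $(r,\lambda)$, $\rho$, $s$ and $\xi$, and is $L_c$-Lipschitz. The other is the coupling $(\rho,\xi)\mapsto(A^\top\xi,A\rho)$, of norm $\|A\|$.

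By (F3), $\nabla\varphi\circ\nabla\varphi^*$ is the identity on $D$, which has more than one point because $\varphi$ is not affine. Hence $\alpha_p\alpha_d\ge1$ and

$$L_c^2\ge L_c\alpha_d+L_c\|A\|^2\ge\|A\|^2\alpha_p\alpha_d+\|A\|^2\ge2\|A\|^2.$$

So $f_k$ is smooth on $\mathcal K$ with constant $L_c+\|A\|\le\frac74L_c$.

By (F2), $\nu^k:=-\nabla f_k(z^k)-\Delta_k/e_k$ lies in $\mathcal N_{\mathcal K}(z^{k+1})$. The vector $d^k=\nabla f_k(z^{k+1})+\nu^k$ then satisfies the stated bound. Also $\langle\nu^k,\Delta_k\rangle\ge0$, so $\langle\nabla f_k(z^k),\Delta_k\rangle\le-L_c\|\Delta_k\|^2$. Now (F1) gives $f_k(z^{k+1})\le V_k-\frac{L_c}8\|\Delta_k\|^2$, which is (11). $\square$

For a run in which $\xi$ is not projected, $\nu^k$ has zero $\xi$-component. The residual bound therefore also holds when the constraint $\xi\in D$ is left out of the normal cone, as it is in [1].

*Proof of Theorem 3.4.* **Stationarity.** Summing (11) and using $L_c\ge1$ gives $\sum_k\|\Delta_k\|^2\le8\Gamma$. Some $k\le K$ thus has $\|\Delta_k\|\le\sqrt{8\Gamma/(K+1)}$. Since $\phi^k_{res}(z^{k+1})\le\beta_K\|d^k\|$ and $\frac74\sqrt8<5$, we obtain (5).

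**Feasibility.** The hypothesis says that $|V_k|=\mathcal O(k^{-p})$. Let $N=\lfloor K/2\rfloor$. Some $k$ with $N\le k<2N$ satisfies

$$V_k-V_{k+1}\le(V_N-V_{2N})/N=\mathcal O(N^{-1-p}).$$

For this $k$, the mean value theorem gives $1/\beta_k-1/\beta_{k+1}\ge(p/\underline\beta)(2N+1)^{-1-p}$. Both terms on the right of (11) are nonnegative, so

$$\|d^k\|=\mathcal O(N^{-(1+p)/2}),\qquad L(x^{k+1})=\mathcal O(1).$$

By (F1), $\nabla L(x^{k+1})=\mathcal O(1)$ as well. Consequently

$$G(z^{k+1})=V_{k+1}-\frac{L(x^{k+1})}{\beta_{k+1}}=\mathcal O(N^{-p}),\qquad d:=d^k-\frac{\nabla_zL(x^{k+1})}{\beta_k}=\mathcal O(N^{-p}).$$

We have $d\in\nabla G(z^{k+1})+\mathcal N_{\mathcal K}(z^{k+1})$ and $G(z^{k+1})\le V_{k+1}\le V_0$. For large $K$, Lemma 3.5 with $c=V_0$ gives

$$\tfrac12\|w^{k+1}\|^2\le C\|d\|-G(z^{k+1})=\mathcal O(N^{-p}).$$

Since $P\le G$ and $k+1\le K$, this proves (6). $\square$
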